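# MATCHING GAMES: THE KERNEL AND THE BARGAINING SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a matching game the players are the nodes of an edge-weighted graph, and a coalition is worth the maximum weight of a matching among its members. The least core and the nucleolus of such games can be computed efficiently. We give a structural characterization of the kernel, valid for all graphs and all positive weights, and use it to show that the kernel behaves very differently. Already for unit weights it is coNP-complete to decide whether the kernel is contained in the least core, or consists of the nucleolus alone. Moreover, every finite simplicial complex is homotopy equivalent to a union of connected components of the kernel of a unit weight game. Finally, for weights given in binary, testing membership in the Aumann–Maschler bargaining set is coNP-complete. The unit weight case of this last problem is left open.

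*Mathematics Subject Classification.* 91A12, 90C27, 05C70.
*Key words and phrases.* cooperative games, kernel, bargaining set, computational complexity, matching.

## 1. INTRODUCTION

Consider a *cooperative game* with player set $V$ and value function $v:2^V\to\mathbb R$, where $v(\emptyset)=0$. Put $n=|V|$, $v^*=v(V)$ and $x(S)=\sum_{i\in S}x_i$. An *allocation* is a vector $x\in\mathbb R^V$ with $x(V)=v^*$. The *excess* of a coalition $S$ is

$$e(S,x):=x(S)-v(S).$$

The *core* consists of the allocations without negative excesses. The *least core* consists of the allocations that maximize the smallest excess of a coalition $S\ne\emptyset,V$. The optimum value is denoted by $\epsilon_1$. Maximizing next the second smallest excess, and so on, leads to the *nucleolus* $x^*$ (Schmeidler [1969]).

Two further classical solution concepts describe the possible results of negotiations between pairs of players. We define them for monotone games with $v(\{i\})=0$ for all $i$, which is all we need. For $i\ne j$ let

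$$s_{ij}(x):=\min\{e(S,x)\mid i\in S,\ j\notin S\}.$$

The *kernel* (Davis and Maschler [1965]) is the set

$$\{x\in\mathbb R^V_+\mid x(V)=v^*,\ s_{ij}(x)=s_{ji}(x)\text{ for all }i\ne j\}.$$

This agrees with the original definition, since kernel and prekernel coincide for such games (Maschler, Peleg and Shapley [1972]).

Let $x\ge0$ be an allocation. An *objection* of a player $k$ against a player $l$ is a pair $(S,z)$ such that $k\in S$, $l\notin S$, the vector $z\in\mathbb R^V$ is positive on $S$ and zero elsewhere, and $e(S,x+z)\le0$. A coalition $T$ *counters* it if $l\in T$, $k\notin T$ and $e(T,x+z)\le0$. The *bargaining set* (Aumann and Maschler [1964]) consists of the allocations $x\ge 0$ at which every objection can be countered. The nucleolus lies in the kernel, and the kernel lies in the bargaining set.

We shall need the following standard observation.

**Lemma 1.1.** *If $v$ is rational, the kernel is a finite union of polytopes whose vertices have size polynomial in $n$ and the maximum size of a value $v(S)$.*

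*Proof:* Choose for each pair $i\ne j$ a coalition $S_{ij}$ containing $i$ but not $j$. The kernel elements at which every $S_{ij}$ attains $s_{ij}$ form a polytope. Its constraints have coefficients in $\{0,\pm1\}$, and each right-hand side is a difference of two values of $v$. Cramer's rule gives the bound. ◇

This paper is about *matching games* (*cf.* section 2). Kern and Paulusma [2003] obtain a polynomial description of the least core for unit weights and use it to compute the nucleolus. Könemann, Pashkovich and Toth [2020] extend this to arbitrary weights. Benedek *et al.* [2023] survey the area.

Earlier work on the kernel of these games concerns its part inside the core or the least core. For bipartite graphs nothing else exists: the kernel lies in the core (Driessen [1998]) and even in the least core (Solymosi [2015]), and the bargaining set equals the core (Solymosi [1999]). For general graphs, Bateni *et al.* [2010] identify the kernel elements in the core with the balanced outcomes of Rochford [1984] and Kleinberg and Tardos [2008]. Faigle, Kern and Kuipers [2001] compute one kernel element in the least core. In discussing that result, the 2000 version of Kern and Paulusma's paper calls the kernel, in passing, a subset of the least core. None of their proofs uses this inclusion, and our starting point is to ask when it holds. For other games it is known that kernels can be disconnected (Stearns [1968]) and that membership in the kernel or bargaining set can be hard to test (Greco *et al.* [2011]).

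We characterize the whole kernel of an arbitrary matching game (Theorem 3.1). For unit weights this has two consequences.

- It is NP-hard to distinguish games whose kernel is $\{x^*\}$ from games with a kernel element of minimum excess $-(n-5)/4$, even when $\epsilon_1>-\frac12$ (Theorem 4.1).
- A connected component of the kernel can have the homotopy type of any finite connected simplicial complex (Theorem 4.2).

Both occur in a class where the nucleolus can be computed, and kernel membership tested, in polynomial time. In section 5 we show that for general weights membership in the bargaining set is coNP-complete.

## 2. MATCHING GAMES

Let $G=(V,E)$ be a simple graph with edge weights $w>0$. In the corresponding *matching game*, $v(S)$ is the maximum weight of a matching in the induced subgraph $G[S]$. If $w\equiv1$, we speak of a *cardinality matching game*. A graph is *factor-critical* if the deletion of any one node leaves a graph with a perfect matching.

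**Example**

(i) Let $G$ be factor-critical, $n\ge3$ and $w\equiv1$. Every allocation satisfies $e(V\setminus i,x)=-x_i$. Hence its minimum excess is at most $-v^*/n$, with equality only if $x$ is constant. The constant allocation attains this bound. So the least core is the single point $x^*\equiv\frac{n-1}{2n}$, and $\epsilon_1=-\frac{n-1}{2n}$.

(ii) Let $G_r$ consist of a triangle $T$, a node $a$, and a clique $Z$ of $r$ nodes joined to all of $T\cup\{a\}$. Let $w\equiv1$. The graph $G_3$ is factor-critical, so its least core is the point $x^*\equiv\frac37$. By Theorem 3.1 below, the kernel also contains the allocation that pays $1$ on $Z$ and $0$ elsewhere.

(iii) For $G_4$ the core contains $x\equiv\frac12$. By Theorem 3.1, for every $t\in(0,\frac12]$ the allocation paying $\frac12+t$ on $Z$ and $\frac12-t$ elsewhere is in the kernel. It is not in the core.

Fix $x\ge0$. The *slack* of an edge is

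$$\sigma_{ij}:=x_i+x_j-w_{ij}.$$

The edge is *blocking* if $\sigma_{ij}<0$ and *tight* if $\sigma_{ij}=0$. Writing $V(M)$ for the set of nodes covered by $M$, we have

$$e(S,x)=\min\{\sigma(M)+x(S\setminus V(M))\mid M\text{ a matching in }G[S]\}.\tag{1}$$

In particular, $s_{ij}(x)$ can be computed efficiently. For each choice of a partner for $i$, or none, one solves a weighted matching problem on the remaining nodes other than $j$.

The node sets of the components of the spanning subgraph formed by the blocking edges are called *parts*. A part with at least two nodes is a *block*. A player in no block is *free*.

For a block $D$, let $\epsilon_D$ be the minimum of $\sigma(M)$ over all matchings $M$ of blocking edges in $D$. The matchings attaining it are *optimal* in $D$. By (1),

$$\epsilon(x):=\min_{S\subseteq V}e(S,x)=\sum_{D\text{ block}}\epsilon_D .$$

Moreover, the following holds.

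(∗) If $e(S,x)=\epsilon(x)$ and $M$ attains the minimum in (1), then the blocking edges of $M$ form an optimal matching in every block, all other edges of $M$ are tight, and $x$ vanishes on $S\setminus V(M)$.

Call a block *critical* if each of its nodes is missed by some optimal matching. The next statement is a weighted form of Gallai's lemma, and the usual proof carries over (*cf.* Lovász and Plummer [1986]).

**Lemma 2.1.** *Every optimal matching in a critical block $D$ misses exactly one node of $D$. Consequently, $G[D]$ is factor-critical, and $x_i+v(D\setminus i)$ is the same for all $i\in D$.*

*Proof:* Suppose an optimal matching $M$ misses two nodes $i,j\in D$. Choose $M,i,j$ so that the distance from $i$ to $j$ along blocking edges is as small as possible. The distance is at least $2$, since otherwise the edge $ij$ would improve $M$. Let $k$ be an inner node of a shortest path. By minimality, $M$ covers $k$.

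Let $M'$ be an optimal matching missing $k$, and let $P$ be the path component of $M\triangle M'$ that starts at $k$. The matchings $M\triangle P$ and $M'\triangle P$ have total slack $2\epsilon_D$, so both are optimal. The path $P$ contains at most one of $i,j$. Hence $M\triangle P$ misses $k$ and one of $i,j$, contradicting minimality.

So for each $i\in D$ some optimal matching covers exactly $D\setminus i$. Thus $|D|$ is odd and the first claim follows. Furthermore $e(D\setminus i,x)=\epsilon_D$, that is, $x_i+v(D\setminus i)=x(D)-\epsilon_D$. ◇

## 3. THE KERNEL

For a free player $i$ and a part $C\ne\{i\}$ define

$$r_i(C):=\min\big(\{x_i\}\cup\{\sigma_{ik}\mid ik\in E,\ k\notin C\}\big)\ \ge0 .$$

We write $r_i(j)$ if $C=\{j\}$.

**Lemma 3.1.** *Let $x\ge0$, assume that all blocks are critical, and let $i\ne j$.*

(i) *If $i$ lies in a block, then $s_{ij}(x)=\epsilon(x)$.*

(ii) *If $i$ and $j$ are free, then $s_{ij}(x)=\epsilon(x)+r_i(j)$.*

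(iii) *If $i$ is free and $j$ lies in a block $D$, then $s_{ij}(x)=\epsilon(x)$ if and only if $r_i(D)=0$.*

*Proof:* Delete one node from each block and take the union of what remains. By Lemma 2.1 every coalition $S_0$ obtained in this way has excess $\epsilon(x)$. In case (i) we can choose $S_0$ with $i\in S_0$ and $j\notin S_0$.

Now let $i$ be free, and let $C$ be the part containing $j$. If $r_i(C)=x_i$, choose $S_0$ avoiding $j$ and add $i$. If $r_i(C)=\sigma_{ik}$ with $k\notin C$, choose $S_0$ avoiding both $j$ and $k$, and add $i$ and $k$. This is possible because $j$ and $k$ lie in different parts. In both cases

$$s_{ij}(x)\le\epsilon(x)+r_i(C).$$

Conversely, let $i\in S$ and $j\notin S$, and let $M$ attain the minimum in (1). The blocking edges of $M$ contribute at least $\epsilon(x)$. Player $i$ contributes $x_i$ or some $\sigma_{ik}$ with $k\ne j$. All other terms are non-negative. This proves (ii).

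Finally, suppose that $j\in D$ and $e(S,x)=\epsilon(x)$. By (∗) and Lemma 2.1, the blocking edges of $M$ cover $D\setminus j$. So either $x_i=0$, or $i$ is matched by a tight edge to a node outside $D$. This proves (iii). ◇

Call a free player $i$ *secure* if $x_i=0$ or $i$ has tight edges into two different parts. A *balanced pair* consists of two free players $i,j$, joined by a tight edge, with $r_i(j)=r_j(i)>0$.

**Theorem 3.1.** *An allocation $x\ge0$ of a matching game lies in the kernel if and only if*

(K1) *every block is critical, and*

(K2) *every free player is secure or belongs to a balanced pair.*

*Proof:* "⇐": If $i$ is secure, then $r_i(C)=0$ for all parts $C$. If $i$ forms a balanced pair with $j$, then $r_i(C)=0$ for all $C\ne\{j\}$. By Lemma 3.1, therefore, $s_{ij}(x)=s_{ji}(x)=\epsilon(x)$ unless $i,j$ form a balanced pair. For balanced pairs, Lemma 3.1(ii) gives $s_{ij}(x)=s_{ji}(x)$.

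"⇒": Suppose a node $i$ of a block is covered by every optimal matching. By (∗), every coalition of excess $\epsilon(x)$ contains $i$. Let $S$ be such a coalition. Since $\epsilon(x)<0=e(V,x)$, there is a player $j\notin S$. Then $s_{ij}(x)=\epsilon(x)<s_{ji}(x)$, a contradiction. So (K1) holds and Lemma 3.1 applies. Parts (i) and (iii) of the lemma yield

$$r_i(D)=0\quad\text{for every free player }i\text{ and every block }D.\tag{2}$$

Let $i$ be free and not secure, so that $x_i>0$. Then $i$ has a tight edge. This follows from (2) if a block exists, and from (∗) with $S=V$ otherwise. All tight edges at $i$ lead into a single part $C$, and hence $r_i(C)>0$. By (2), $C$ consists of one free player $j$. Lemma 3.1(ii) gives $r_j(i)=r_i(j)$, so $i,j$ form a balanced pair. ◇

**Remark 3.1.** *If there are no blocks, Theorem 3.1 is a form of the known description of the kernel inside the core (Bateni et al. [2010]). A bipartite graph has no critical blocks, so we also recover the theorem of Driessen [1998].*

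## 4. WHEN ALL WEIGHTS ARE ONE

Throughout this section $w\equiv1$. A player $i$ is *low* if $x_i<\frac12$, and $L$ denotes the set of low players.

**Corollary 4.1.** *An allocation $x\ge0$ of a cardinality matching game lies in the kernel if and only if*

(a) *each component of $G[L]$ is factor-critical, and $x$ is constant on it,*

(b) *$x_i+x_j\ge1$ for every edge $ij$ not in $G[L]$, and*

(c) *(K2) holds.*

*The blocks are then the components of $G[L]$ with more than one node.*

*Proof:* Assume (K1). By Lemma 2.1 each block $D$ is factor-critical. So $v(D\setminus i)$ does not depend on $i\in D$, and neither does $x_i$. As $D$ contains a blocking edge, $D\subseteq L$. Since every edge of $G[L]$ is blocking, (a), (b) and the last assertion follow. Conversely, (a) and (b) imply that each block is factor-critical with the same slack on all its edges. Hence it is critical. ◇

Two adjacent nodes are *twins* if they have the same neighbors apart from each other. In the presence of twins the description becomes simpler.

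**Lemma 4.1.** *Suppose every node of $G$ has a twin. An allocation $x\ge0$ lies in the kernel if and only if twins receive equal payoffs and the following hold.*

(A) *Each component of $G[L]$ is factor-critical, and $x$ is constant on it.*

(B) *Let $i\notin L$. If $i$ has no low neighbor, then $x_i=\frac12$. Otherwise*

$$x_i=1-\min\{x_j\mid ij\in E,\ j\in L\},$$

*and the minimum is attained in at least two components of $G[L]$.*

*Proof:* Interchanging twins $i,j$ is an automorphism of $G$, so $s_{ij}(x)-x_i=s_{ji}(x)-x_j$. Hence twins receive equal payoffs in the kernel, and we may assume this in both directions. Every low player then lies in a block.

"⇒": Let $i\notin L$. By Corollary 4.1, $i$ is free and has a tight edge. If $i$ has no low neighbor, this forces $x_i=\frac12$. Otherwise $x_i>\frac12$ by (b), so all tight edges at $i$ lead into blocks. Thus $i$ is not in a balanced pair. It is therefore secure, which gives (B).

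"⇐": Conditions (a) and (b) are clear, and players with $x_i>\frac12$ are secure. Let $x_i=\frac12$, and let $j$ be a twin of $i$. The edge $ij$ is tight. If $i$ has another tight edge, then $i$ is secure. If not, then $i,j$ form a balanced pair by symmetry. ◇

We now encode vertex covers as kernel elements. Let $F$ be a graph with a proper 3-coloring, and let $k$ be an integer such that

(F1) every vertex cover of $F$ has at least $k$ nodes,

(F2) $m:=2k-|V(F)|\ge4$, and

(F3) for any two colors, some component of $F$ is a single edge with these colors.

Define $G=G(F,k)$ as follows. Replace each node $u$ of $F$ by two copies $u',u''$. For each edge $uu_1$ of $F$, join both copies of $u$ to both copies of $u_1$. Add sets $P_1,P_2,P_3$ of $3$, $3$ and $2m-5$ new nodes. For $r=1,2,3$, let $Q_r$ consist of $P_r$ and all copies of nodes of color $r$, and make $Q_r$ a clique.

Then $n=4k+1$, each $Q_r$ has odd size, and every node has a twin. The graph $G$ is factor-critical: after deleting a node of one clique, use one edge between the other two cliques and match the remaining nodes inside their cliques. So $v^*=2k$.

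For $C\subseteq V(F)$, let $x^C\in\{0,1\}^V$ be the incidence vector of the set of copies of nodes in $C$.

**Proposition 4.1.** *The kernel of the cardinality matching game on $G(F,k)$ is*

$$\{x^*\}\cup\{x^C\mid C\text{ is a vertex cover of }F,\ |C|=k\}.$$

*Proof:* "⊇": The nucleolus is in the kernel. Let $C$ be a vertex cover of size $k$. Then $x^C$ is an allocation, and $G[L]$ consists of three odd cliques with payoff $0$. By (F1), $C$ is a minimal cover, so each $u\in C$ has a neighbor in $F$ outside $C$. The copies of $u$ therefore have low neighbors in their own clique and in another one. Lemma 4.1 applies.

"⊆": Let $x$ be in the kernel. Since $x(V)<n/2$, we have $L\ne\emptyset$.

*Claim:* All three cliques meet $L$, and $x$ is constant on $L$.

Suppose $Q_r$ meets $L$. Its low nodes lie in one component of $G[L]$ and have a common payoff $\alpha$. Let $s\ne r$, and let $pq$ be an edge as in (F3), with $p$ of color $r$ and $q$ of color $s$. The only neighbors of $p'$ outside $Q_r$ are $q',q''$, and the only neighbors of $q'$ outside $Q_s$ are $p',p''$.

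*case 1.* $p'\notin L$. By (B), the node $q'$ is low and has payoff $\alpha$.

*case 2.* $p',q'\in L$. By (A), the node $q'$ has payoff $\alpha$.

*case 3.* $p'\in L$ and $q'\notin L$. By (B) applied to $q'$, some low node of $Q_s$ has payoff $\alpha$.

This proves the claim.

A node of $P_r$ is adjacent to only one component of $G[L]$, so $P_r\subseteq L$ by (B). As twins receive equal payoffs, each set $L\cap Q_r$ has odd size. Every component of $G[L]$ is a union of some of these three sets, and has odd size by (A). So there are either one or three components.

If there is one, then (B) gives $L=V$, because every node has a low neighbor. Then $x=x^*$ by Example (i).

If there are three, then $V\setminus L$ consists of the copies of a vertex cover $C$ of $F$, and $x\equiv1-\alpha$ on $V\setminus L$. The equation $x(V)=2k$ reads

$$\left(\tfrac12-\alpha\right)(4k+1-4|C|)=\tfrac12 .$$

Hence $|C|\le k$. By (F1) we get $|C|=k$ and $\alpha=0$, so $x=x^C$. ◇

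For instance, let $F$ be the disjoint union of three edges and $m\ge4$ triangles, and let $k=2m+3$. The resulting game has $8m+13$ players, and its kernel has exactly $8\cdot3^m+1$ points.

**Theorem 4.1.** *For cardinality matching games, each of the following questions is coNP-complete.*

(i) *Is the kernel contained in the least core?*

(ii) *Is the nucleolus the only element of the kernel?*

*Moreover, for factor-critical graphs whose nodes are covered by three cliques, it is NP-hard to distinguish games with kernel $\{x^*\}$ from games having a kernel element $x$ with $\epsilon(x)=-(n-5)/4$.*

*Proof:* The least core and $\{x^*\}$ are convex. So by Lemma 1.1 a negative answer is witnessed by a kernel element of polynomial size. The witness can be checked efficiently, since $\epsilon_1$ and $x^*$ are computable in polynomial time (Kern and Paulusma [2003]). Hence both questions are in coNP.

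Take a 3-SAT formula with $p$ variables and $m\ge4$ clauses. The standard reduction (Garey and Johnson [1979]) gives a graph on $2p+3m$ nodes in which every vertex cover has at least $k=p+2m$ nodes, with equality possible if and only if the formula is satisfiable.

Subdivide each edge twice. Each double subdivision adds two nodes and raises the minimum size of a vertex cover by exactly one (Poljak [1974]), and we raise $k$ accordingly. Give color 1 to the old nodes, and colors 2 and 3 to the two new nodes on each edge. Finally add the three edges required by (F3), and raise $k$ by 3. None of these steps changes $2k-|V(F)|=m$, so (F1)–(F3) hold.

The least core of $G(F,k)$ is $\{x^*\}$ by Example (i). By Proposition 4.1, the kernel has a further element $x^C$ if and only if the formula is satisfiable. The three blocks of $x^C$ have $2k+1$ nodes in total, all with payoff $0$. So $\epsilon(x^C)=-(k-1)=-(n-5)/4$. ◇

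**Remark 4.1.** *The gap is best possible up to an additive constant. Let $v^*=(n-1)/2$, let $x$ be in the kernel, and put $t_i=\frac12-x_i$. Then $t(V)=\frac12$, and $|t_i|\le\frac12$ by Corollary 4.1. Hence $\epsilon(x)\ge-t(L)\ge-(n+1)/4$.*

The kernels in Proposition 4.1 are finite. We next allow the payoffs of different blocks to vary separately.

**Theorem 4.2.** *For every non-empty finite simplicial complex $\Delta$ there is a cardinality matching game in which some union of connected components of the kernel is homotopy equivalent to $\Delta$.*

*Proof:* We may assume that $\Delta$ has vertex set $\{1,\dots,m\}$ with $m\ge2$, since a single point can be replaced by an edge. Let $\mathcal N$ be the family of minimal non-faces. The graph $G$ is built from the following disjoint cliques:

- a clique $K$ with $2|\mathcal N|+2m-1$ nodes;
- for each $i$, two triangles $T_i,T_i'$ and a clique $C_i$ with 8 nodes, where $C_i$ is completely joined to $T_i\cup T_i'$;
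- for each $N\in\mathcal N$, a clique $Z_N$ with 2 nodes, completely joined to $K$ and to $T_i\cup T_i'$ for all $i\in N$.

Nodes in the same clique are twins. Each $Z_N$ and each $C_i\cup T_i\cup T_i'$ has a perfect matching, so $v^*=(n-1)/2$.

Let $X$ be the set of kernel elements at which no $Z_N$ is low. We determine $X$ from Lemma 4.1.

Let $x\in X$. If $C_i$ were low, then (B) would force $T_i$ and $T_i'$ to be low. This would give a component of $G[L]$ with 14 nodes, contrary to (A). So the components of $G[L]$ are among the cliques $K,T_i,T_i'$. By (B), these cliques have payoff at most $\frac12$.

Write $x\equiv\frac12-t_0$ on $K$. Applying (B) to $C_i$, we find $t_i\ge0$ with $x\equiv\frac12-t_i$ on $T_i\cup T_i'$ and $x\equiv\frac12+t_i$ on $C_i$. On $Z_N$ the payoff is $\frac12+\max\{t_i\mid i\in N\cup\{0\}\}$.

The players outside $K$ receive at least $\frac12$ on average. Thus $x(V)=v^*$ forces $t_0>0$. Condition (B) for $Z_N$ now says that $t_i\ge t_0$ for some $i\in N$. Hence $t\in[0,\frac12]^{m+1}$ satisfies

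$$\max_{i\in N}t_i\ge t_0\quad(N\in\mathcal N),\qquad g(t):=|K|\,t_0-2\sum_{i=1}^m t_i-2\sum_{N\in\mathcal N}\max_{i\in N}t_i=\tfrac12 .\tag{3}$$

Conversely, by Lemma 4.1 every $t\in[0,\frac12]^{m+1}$ satisfying (3) defines an element of $X$.

Within the kernel, $X$ is defined by the inequalities $x\ge\frac12$ on all $Z_N$. Since $t_0>0$ on $X$, it is also defined by the corresponding strict inequalities. So $X$ is closed and open in the kernel, and hence a union of connected components.

The function $g$ is positively homogeneous. The substitution $y_i=t_i/t_0$ therefore maps $X$ homeomorphically onto

$$Y=\Big\{y\in\mathbb R^m_+\ \Big|\ \max_{i\in N}y_i\ge1\ \ (N\in\mathcal N),\quad g(1,y)\ge\max\{1,y_1,\dots,y_m\}\Big\}.$$

The inverse is given by $t_0=1/(2g(1,y))$.

Lowering the coordinates that exceed 1 towards 1 preserves all constraints of $Y$. So $Y$ deformation retracts onto $Y\cap[0,1]^m$. If $y\in[0,1]^m$ satisfies the constraints indexed by $\mathcal N$, then $g(1,y)=2m-1-2\sum_i y_i$. With $u_i=1-y_i$, the set $Y\cap[0,1]^m$ thus becomes

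$$\Big\{u\in[0,1]^m\ \Big|\ \operatorname{supp}(u)\in\Delta,\ \sum_iu_i\ge1\Big\}.$$

Moving $u$ along a straight line to $u/\sum_iu_i$ is a deformation retraction of this set onto the standard geometric realization of $\Delta$. ◇

## 5. THE BARGAINING SET

We return to general weights. Kernel membership can be tested efficiently, and so can the existence of a coalition countering a given objection. The difficulty with the bargaining set lies in choosing the objection. An objector may recruit two players of a blocking triangle, or pay extra to recruit the third one as well. These choices encode a subset sum problem.

**Theorem 5.1.** *Given a matching game with rational weights and a rational allocation $x\ge0$, both in binary encoding, it is coNP-complete to decide whether $x$ lies in the bargaining set. This holds even if every component of $G$ has at most three nodes.*

*Proof:* For fixed $k,l,S$, the vectors $z$ for which $(S,z)$ is an objection that cannot be countered are described by strict and non-strict linear inequalities, each of polynomial size. So if such a $z$ exists, there is one of polynomial size. It can be verified by checking that $s_{lk}(x+z)>0$. Hence the problem is in coNP.

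We reduce from SUBSET SUM (Garey and Johnson [1979]): given positive integers $b_1,\dots,b_m$ and $\tau$, is there a set $I$ with $b(I)=\tau$? Discard all numbers larger than $\tau$, and then add four numbers equal to $\tau+1$. This does not change the answer, so we may assume

$$b_i\le\tau+1\quad\text{for all }i,\qquad B:=\sum_ib_i\ge4(\tau+1).$$

Put $h:=3B-7\tau+\frac12$. Then $h\ge3b_i$ for all $i$. The components of $G$ and their payoffs are as follows:

- for each $i$, a triangle $D_i$ with edge weights $6b_i$, each of whose nodes receives $b_i$;
- an edge $D_0=\{p,q\}$ of weight $h$, whose nodes receive $0$;
- an isolated node $l_0$ that receives $4\tau+\frac14$;
- $3m$ further isolated nodes that share the amount $6B-11\tau+\frac14$ equally.

The payoffs are non-negative and sum to $v^*=6B+h$. No player receives more than $l_0$, since all other payoffs are at most $2(\tau+1)\le4\tau$. We show that $x$ lies outside the bargaining set if and only if $b(I)=\tau$ for some $I$.

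"⇐": Let $S$ consist of $D_0$, two nodes of each triangle $D_i$ with $i\in I$, and all nodes of the other triangles. Put $z\equiv2b_i$ on each triangle $D_i$ with $i\notin I$, and $z\equiv0$ elsewhere. Then

$$e(S,x+z)=-h-4\tau+3(B-\tau)=-\tfrac12 .$$

Distribute an additional $\frac12$ equally over $S$. This yields an objection of $p$ against $l_0$. A coalition containing $l_0$ but not $p$ can have negative excess only on the triangles with $i\in I$. Its total excess under $x+z$ is therefore at least $4\tau+\frac14-4b(I)>0$. So the objection cannot be countered.

"⇒": Let $(S,z)$ be an objection of $k$ against $l$ that cannot be countered. For $i=0,\dots,m$ define

$$\gamma_i:=e(S\cap D_i,x+z),\qquad y_i:=-\tfrac14\min_{T\subseteq D_i\setminus k}e(T,x+z),\qquad Y:=\sum_{i=0}^m y_i .$$

Then $\sum_i\gamma_i\le0$ and $y_i\ge0$, and $y_i\le b_i$ for $i\ge1$.

*Claim 1:* $Y<\tau+\frac1{16}$.

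Choose a minimizing set in each $D_i\setminus k$, taking the empty set if $y_i=0$ and an edge otherwise. If $l\in D_i$ and $y_i>0$, the edge can be chosen to contain $l$, because $z_l=0$ and both $x$ and $w$ are constant on $D_i$. Take the union of these sets, and add $l$ if necessary. The resulting coalition has excess at most $x_l-4Y$. It does not counter the objection, so $4Y<x_l\le4\tau+\frac14$.

For $i\ge1$ let

$$\varphi_i:=\min\{3b_i-6y_i,\ 4b_i-8y_i\}=3b_i-7y_i+\min\{y_i,\ b_i-y_i\},$$

and let $\varphi_0:=-4y_0$.

*Claim 2:* $\gamma_i\ge\varphi_i$ if $k\notin D_i$, and $\gamma_i\ge\varphi_i-h$ if $k\in D_i$.

Let $i\ge1$. On every edge of $D_i\setminus k$, the two $z$-values sum to at least $4b_i-4y_i$. Suppose first that $k\notin D_i$.

*case 1.* $|S\cap D_i|=3$. Then $z(D_i)\ge6b_i-6y_i$, so $\gamma_i\ge3b_i-6y_i$.

*case 2.* $|S\cap D_i|=2$. The third node has $z$-value $0$, so the other two have $z$-value at least $4b_i-4y_i$ each. Hence $\gamma_i\ge4b_i-8y_i$.

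*case 3.* $|S\cap D_i|\le1$. Then $y_i=b_i$ and $\gamma_i\ge0\ge\varphi_i$.

Suppose next that $k\in D_i$. If $|S\cap D_i|\ge2$, the edge opposite $k$ gives $\gamma_i\ge2b_i+(4b_i-4y_i)-6b_i=-4y_i$. Otherwise $\gamma_i\ge0$. In both cases $\gamma_i\ge-4y_i\ge\varphi_i-3b_i\ge\varphi_i-h$.

Finally let $i=0$. If $k\notin D_0$, then $\gamma_0\ge-4y_0$ by definition. If $k\in D_0$, then $y_0=0$ and $\gamma_0\ge-h$. This proves Claim 2.

Let $I:=\{i\ge1\mid y_i\ge b_i/2\}$. Then

$$|Y-b(I)|\le y_0+\sum_{i\ge1}\min\{y_i,\ b_i-y_i\}.$$

Player $k$ lies in at most one $D_i$. So with $\delta:=\tau-Y$, Claim 2 gives

$$0\ \ge\ \sum_i\gamma_i\ \ge\ 3B-7Y+|Y-b(I)|-h\ \ge\ 7\delta-|\delta|+|\tau-b(I)|-\tfrac12 .$$

By Claim 1, $\delta>-\frac1{16}$, and hence $7\delta-|\delta|>-\frac12$. It follows that $|\tau-b(I)|<1$, that is, $b(I)=\tau$. ◇

**Remark 5.1.** *This reduction uses large numbers. It does not settle the complexity of the bargaining set for cardinality matching games. Note also that Theorem 4.2 prescribes the homotopy type of a union of components only. We do not know whether that of the entire kernel can be prescribed.*
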